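# A Short Proof of the Minimax Rate of Goodness-of-fit Testing for Single-index Models

Claude

*Autonomous unpublished manuscript*

**Abstract** We test the single-index hypothesis in fixed-design regression on $[0,1]^d$ against $\beta$-Hölder alternatives separated from it in $L^2$. For $d=3$ and $3/4\le\beta<1$, Tchiekre, Pouet and Yodé identified the minimax rate at level $\alpha_n$ as $\big(n^{-1}\sqrt{\log(e^4/\alpha_n)}\big)^{2\beta/(4\beta+d)}$. We give a short proof based on a different test, which splits the sample and studentizes one linear statistic. Its level is at most $\alpha_n$ for every $n$, and no inequality for $U$-statistics is needed. The test attains the rate for all $d\ge3$ and $\beta>1/2$, provided that the design is evenly spread at the scale of the bandwidth, the errors have bounded moments of every order, $\alpha_n\to0$ and $\log(1/\alpha_n)=O(n^{d/(2\beta+d)})$. On a regular grid this covers all $\beta\ge d/4$. For Gaussian errors we prove the matching lower bound, and we show that the last condition on $\alpha_n$ is necessary whenever the rate tends to zero.

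**Keywords** Single-index Model, Minimax Hypothesis Testing, Sample Splitting, Self-normalized Sums

## 1 Introduction

A regression function of $d$ variables and smoothness $\beta$ can be estimated at the rate $n^{-\beta/(2\beta+d)}$, which deteriorates quickly with $d$ (Stone [16]). The single-index model avoids this loss, so one would like to check it on the data. Tests for this purpose were given by Fan and Li [7], Stute and Zhu [17] and Maistre and Patilea [14], among others. On the minimax side, Gayraud and Pouet [8, 9] studied composite null hypotheses under entropy conditions, and Comminges and Dalalyan [3] treated the single-index hypothesis with a given direction. Breunig and Chen [2] and Ai, Chen and Wu [1] obtained adaptive rates at a fixed level for composite hypotheses in instrumental variable models with random design. The examples in [1] include the single-index model.

The closest work is that of Tchiekre, Pouet and Yodé [18], where the direction is unknown and the level may tend to zero. Their main result is the minimax rate for $d=3$ and $3/4\le\beta<1$, and they leave the upper bound open for larger $d$ and $\beta$. Their statistic is a squared distance between two local polynomial estimators. Its analysis requires twelve remainder terms under each hypothesis and a seven-regime exponential inequality for degenerate $U$-statistics.

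We prove the rate with another statistic. One part of the sample estimates the regression function. The other part checks whether the residuals of a candidate $f$ are correlated with the difference between that estimate and $f$. At the true $f$, this correlation is conditionally a sum of independent centered variables. The level therefore follows from symmetrization, with no bias term and no estimation of the link or the index. The power follows from a four-term identity and a geometric series. The only probabilistic and combinatorial results we quote are the inequalities of Hoeffding and of Marcinkiewicz and Zygmund, and the count of subsets cut out by half-spaces.

These devices have precedents. Splitting and studentizing in place of a degenerate $U$-statistic is the idea of Kim and Ramdas [12]; see also Lundborg, Kim, Shah and Samworth [13]. Optimizing a split statistic over the null hypothesis is as in Wasserman, Ramdas and Balakrishnan [19]. Proposition 5.1 and its proof are classical [4], and Proposition 5.4 is an elementary case of Dudley's chaining [6]. The lower bound follows Ingster's method [11], as it does in [18]. Our contribution is to combine them into a short proof that covers the whole range of levels stated above.

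We observe
$$Y_j=g(X_j)+\varepsilon_j,\qquad j=1,\dots,n,$$
where the points $X_j\in[0,1]^d$ are deterministic and may depend on $n$. The errors are independent and centered, with known variance $\sigma^2>0$. The smoothness assumption, in force throughout, is that of [18].

**(A1)** The function $g$ belongs to $\Sigma_d(\beta,L)$, where $\beta=m+\tau$, $m\in\mathbb N$ and $\tau\in(0,1]$. This means that, for each $i$, the derivative $\partial^mg/\partial x_i^m$ exists on $[0,1]^d$ and is $\tau$-Hölder with constant $L$ in the variable $x_i$.

Sections 2 and 3 describe the problem and the test, and Section 4 states the theorems. Section 5 collects four preliminary results. The theorems are proved in Section 6 and the preliminary results in Section 7.

## 2 Hypothesis testing problem

### 2.1 Formulation of the problem

Let $\Theta$ be the set of unit vectors of $\mathbb R^d$ whose first nonzero coordinate is positive, and let $\|\cdot\|_2$ be the norm of $L^2([0,1]^d)$. We test $g\in\Delta_0$ against $g\in\Delta_n(C\varphi_n)$, where
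$$\Delta_0=\{x\mapsto f_0(\theta'x):\ \theta\in\Theta,\ f_0\in\Sigma_1(\beta,L)\},$$
$$\Delta_n(C\varphi_n)=\Big\{g\in\Sigma_d(\beta,L):\ \inf_{f\in\Delta_0}\|g-f\|_2\ge C\varphi_n\Big\}.$$
The link $f_0$ is defined on the range of $\theta'x$. Since $|\theta_i|\le1$, we have $\Delta_0\subset\Sigma_d(\beta,L)$.

### 2.2 Asymptotic minimax framework

The two error probabilities of a test $\phi_n\in\{0,1\}$ are
$$R_1(\phi_n)=\sup_{g\in\Delta_0}\mathbb P_g(\phi_n=1),\qquad R_2(C,\phi_n)=\sup_{g\in\Delta_n(C\varphi_n)}\mathbb P_g(\phi_n=0).$$
Given $\alpha_n\in(0,1)$, a sequence of tests has *asymptotic level* $\alpha_n$ if $\limsup R_1(\phi_n)/\alpha_n\le1$.

**Definition 2.1.** *The sequence $\varphi_n$ is the minimax rate of testing if there are constants $C_*,C^*>0$ such that:*

1. *for $C<C_*$, every sequence of tests of asymptotic level $\alpha_n$ satisfies $R_2(C,\phi_n)\to1$;*
2. *some sequence of tests of asymptotic level $\alpha_n$ satisfies $R_2(C,\phi_n)\to0$ for all $C>C^*$.*

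These are the conclusions of Theorems 4.1–4.3 of [18]. From now on,
$$t_n=\log(e^4/\alpha_n),\qquad h_n=(\sqrt{t_n}/n)^{2/(4\beta+d)},\qquad \varphi_n=h_n^\beta .$$

## 3 Test procedure

Let $\mathcal P$ be the space of polynomials of degree at most $m$ in each variable. Partition $[0,1]^d$ into congruent cubes $Q$, called cells, of side $\ell=1/\max\{1,\lfloor(\Lambda h_n)^{-1}\rfloor\}$. The constant $\Lambda=\Lambda(d,m)$ is fixed in Section 7.2.

Bisect each cell along the first coordinate. Let $I_Q$ and $J_Q$ index the design points in the two halves, and put $J=\bigcup_QJ_Q$. On the whole of $Q$, define $\hat g_n$ as the least squares fit in $\mathcal P$ to $(X_j,Y_j)_{j\in I_Q}$, taking the smallest coefficient vector in case of ties. For $\beta\le1$ this is just the average of these $Y_j$.

For $f\in\Delta_0$ and $j\in J$, put $u_j=\hat g_n(X_j)-f(X_j)$ and $r_j=Y_j-f(X_j)$. The statistic and the test are
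$$T_n(f)=\frac{\sum_{j\in J}u_jr_j}{\big(1+\sum_{j\in J}u_j^2(\sigma^2+r_j^2)\big)^{1/2}},\qquad \phi_n^*=\mathbf 1\Big\{\inf_{f\in\Delta_0}T_n(f)>6\sqrt{t_n}\Big\}.$$
Each $T_n(f)$ is continuous in the observations, so the infimum is measurable.

## 4 Main results

**Theorem 4.1.** *For every $n$, every design and every $\alpha_n\in(0,1)$, we have $R_1(\phi_n^*)\le\alpha_n$.*

The study of the power uses three more assumptions.

**(A2)** There are $a_1,a_2>0$ such that, for $n$ large and every $x\in[0,1]^d$, the cube $x+[-h_n,h_n]^d$ contains between $a_1nh_n^d$ and $a_2nh_n^d$ design points.

**(A3)** $\sup_j\mathbb E|\varepsilon_j|^q<\infty$ for every $q$.

**(A4)** $t_n=O(n^{d/(2\beta+d)})$.

**Theorem 4.2.** *Let $d\ge3$ and $\beta>1/2$, and assume (A2)–(A4). There are constants $C^*$ and $c$ such that, for all $C>C^*$,*
$$R_2(C,\phi_n^*)\le\frac{c}{C^2t_n}+o(1).$$

**Theorem 4.3.** *Let $d\ge2$ and $\beta>0$, and let the errors be Gaussian.*

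1. *Under (A2), there is $C_*>0$ such that, for $C<C_*$ and $n$ large, every test satisfies*
$$R_2(C,\phi_n)\ge1-e\,\alpha_n^{-1/4}R_1(\phi_n)^{1/2}.$$
2. *If $\varphi_n\to0$ and (A4) fails, then $\limsup R_2(C,\phi_n)=1$ for every $C>0$ and every sequence of tests of asymptotic level $\alpha_n$.*

The three theorems give the rate at once.

**Corollary 4.1.** *Let $d\ge3$, $\beta>1/2$ and $\alpha_n\to0$, and assume (A2)–(A4). Then $\phi_n^*$ satisfies part 2 of Definition 2.1. If the errors are Gaussian, part 1 also holds, so $\varphi_n$ is the minimax rate of testing.*

**Remark 4.1.** Assumptions (A2) and (A3) follow from those of [18]. Indeed, (A3) is contained in their $(\mathcal H_5)$. Their $(\mathcal H_2)$ and $(\mathcal H_4)$ give
$$(nh_n^d)^{-1}\sum_jK\big((X_j-x)/h_n\big)\ge\lambda_0$$
for a bounded kernel $K$ supported in $[-1,1]^d$, and this yields the lower count in (A2). In particular, the cubes of side $2h_n$ centered at the design points cover $[0,1]^d$, so $n(2h_n)^d\ge1$. Their $(\mathcal H_3)$ allows at most $a_0\max\{n\,\mathrm{Leb}(B),1\}$ points in a box $B$, which now yields the upper count.

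A regular grid satisfies (A2) as soon as $n^{-1/d}\le h_n\le1$. Under (A4), this holds for all $\beta\ge d/4$ and large $n$.

**Remark 4.2.** Corollary 4.1 contains the rate theorem of [18] and supplies the upper bound left open there. Three differences should be noted.

- The test is ours. We make no claim about the statistic of [18] or about the numerical constants given there.
- The statements in [18] put no condition on $\alpha_n$, but neither of our two conditions can be dropped. For (A4), this is part 2 of Theorem 4.3. For $\alpha_n\to0$, take a constant level $\alpha$ and Gaussian errors, and reject when the fractional part of $nY_1$ is below $\alpha$. The rejection probability tends to $\alpha$ uniformly in $g$, so part 1 of Definition 2.1 fails.
- The power argument of [18] restricts $\Theta$ to the coordinate directions (their Proposition 5.3). Our proofs apply to the full set $\Theta$ and, unchanged, to any nonempty subset.

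## 5 Preliminary results

We drop the index $n$ from $t_n,h_n,\varphi_n$ and put
$$N=nh^d,\qquad D=h^{-d},\qquad \rho=\sqrt n\,\varphi .$$
The definition of $h$ gives
$$\rho^4=tD,\qquad N\varphi^2=t/\rho^2=(t/D)^{1/2}.\tag{5.1}$$
The symbol $\lesssim$ hides a constant that does not depend on $n$, $C$, $g$, $f$ or the cell.

### 5.1 Behavior of the statistic under the null hypothesis

**Proposition 5.1.** *Let $Z_j$ be finitely many independent centered variables, with $B^2=\sum\mathbb EZ_j^2<\infty$ and $V^2=\sum Z_j^2$. For $t\ge1$,*
$$\mathbb P\Big(\sum Z_j>6\sqrt{t(B^2+V^2)}\Big)\le2e^{-t}.$$

### 5.2 Behavior of the statistic under the alternative

Here the hypotheses of Theorem 4.2 hold and $n$ is large. Assumption (A2) forces $1\le a_2N$, and (A4) gives $h\lesssim n^{-1/(2\beta+d)}$, hence $t\lesssim D$. Therefore
$$N\gtrsim1,\qquad N\varphi^2\lesssim1,\qquad t\lesssim\rho^2,\qquad t/n\to0.\tag{5.2}$$
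Also $\Lambda h\le\ell\le2\Lambda h$, so the number of cells is of order $D$.

We identify a function with the vector of its values at $(X_j)_{j\in J}$. The Euclidean product and norm are written $\langle\cdot,\cdot\rangle$ and $|\cdot|$, and $\|\cdot\|_Q$ is the supremum norm on $Q$.

**Proposition 5.2.**

1. *If $H=I_Q$ or $H=J_Q$, then $\#H\lesssim N$ and $N\|p\|_Q^2\lesssim\sum_{j\in H}p(X_j)^2$ for all $p\in\mathcal P$.*
2. *If $w\in\Sigma_d(\beta,2L)$, then for each cell some $p\in\mathcal P$ satisfies $\|w-p\|_Q\lesssim\varphi$. Moreover,*
$$n\|w\|_2^2\lesssim N\sum_Q\|w\|_Q^2\lesssim|w|^2+\rho^2,\qquad \|w\|_\infty\lesssim1+\|w\|_2 .$$

The noise enters through the following quantities, none of which depends on the candidate $f$:
$$\zeta=\hat g_n-g,\qquad b=\mathbb E\zeta,\qquad \eta=\zeta-b+\varepsilon\in\mathbb R^J,$$
$$\xi_Q=\sqrt N\,\|\zeta\|_Q,\qquad s_Q=\frac1N\sum_{j\in J_Q}(1+\varepsilon_j^2).$$
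A *slab* is a set $A=\{x:\theta'x\in U\}$, where $\theta$ is a unit vector and $U$ an interval. Let $E_A\subset\mathbb R^J$ be the space of vectors $(ag+p)\mathbf 1_A$ with $a\in\mathbb R$ and $p\in\mathcal P$.

**Proposition 5.3.** *We have $|b|\lesssim\rho$ and $\mathbb E|\zeta|^2\lesssim D$. With probability tending to one, uniformly in $g\in\Sigma_d(\beta,L)$,*
$$|\langle v,\eta\rangle|\le h^{-1/4}|v|\quad\text{for all slabs }A\text{ and all }v\in E_A,\tag{5.3}$$
$$\max_Q\,(s_Q+\xi_Q^2/N)\lesssim\rho^2/t,\qquad \sum_Q\xi_Q^2s_Q\lesssim D.\tag{5.4}$$

**Proposition 5.4.** *If (5.3) holds, then $|\langle g-f,\eta\rangle|\lesssim\rho\,(|g-f|+\rho)$ for all $f\in\Delta_0$.*

## 6 Proofs of main results

### 6.1 Proof of Theorem 4.1

If $g\in\Delta_0$, rejection implies $T_n(g)>6\sqrt t$. For $f=g$ we have $r_j=\varepsilon_j$, while the $u_j$ depend only on the observations outside $J$. Condition on those observations and apply Proposition 5.1 to $Z_j=u_j\varepsilon_j$. The rejection probability is at most $2e^{-t}\le\alpha_n$. ∎

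### 6.2 Proof of Theorem 4.2

Fix $g\in\Delta_n(C\varphi)$. The vectors $\zeta$ and $(\varepsilon_j)_{j\in J}$ are independent, so
$$\mathbb E\langle\zeta,\varepsilon\rangle^2=\sigma^2\,\mathbb E|\zeta|^2\lesssim D=\rho^4/t.$$
Hence, outside an event of probability at most $c/(C^2t)+o(1)$, we have (5.3), (5.4) and $|\langle\zeta,\varepsilon\rangle|\le C\rho^2$. We show that these bounds force rejection when $C$ and $n$ are large.

Let $f\in\Delta_0$ and $w=g-f\in\Sigma_d(\beta,2L)$. Since $n\|w\|_2^2\ge C^2\rho^2$, Proposition 5.2 gives, for $C$ large,
$$\rho\lesssim|w|/C,\qquad N\sum_Q\|w\|_Q^2\lesssim|w|^2,\qquad \|w\|_\infty^2\lesssim1+|w|^2/n.\tag{6.1}$$

*The numerator.* We have $u=w+\zeta$ and $r=w+\varepsilon$, so
$$\langle u,r\rangle=|w|^2+\langle w,b\rangle+\langle w,\eta\rangle+\langle\zeta,\varepsilon\rangle .$$
By Propositions 5.3 and 5.4, the last three terms are in absolute value $\lesssim\rho|w|+C\rho^2\lesssim|w|^2/C$. Thus $\langle u,r\rangle\ge|w|^2/2$ for $C$ large.

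*The denominator.* Call it $S$. The cell $Q$ contributes to $S^2$ at most a constant times
$$\big(\|w\|_Q^2+\xi_Q^2/N\big)\,N\big(\|w\|_Q^2+s_Q\big)=N\|w\|_Q^2\big(\|w\|_Q^2+s_Q+\xi_Q^2/N\big)+\xi_Q^2s_Q .$$
Summing over the cells and using (6.1), (5.4) and $t\lesssim\rho^2$, we get
$$tS^2\lesssim|w|^2\Big(\frac tn|w|^2+\rho^2\Big)+tD\lesssim\Big(\frac tn+\frac1{C^2}\Big)|w|^4 .$$

Since $t/n\to0$, it follows that $T_n(f)\ge7\sqrt t$ once $C$ and $n$ exceed thresholds that do not depend on $f$ or $g$. The test therefore rejects. ∎

### 6.3 Proof of Theorem 4.3

Fix a smooth function $\psi$ supported in the open ball of radius $1/8$ about the origin, with $\int\psi^2=2$. Partition $[0,1]^d$ into cubes $Q$ with centers $x_Q$ and side $\delta$, to be chosen below. For signs $\omega_Q=\pm1$, put
$$g_\omega=\sum_Q\omega_Qg_Q,\qquad g_Q(x)=C\varphi\,\psi\big((x-x_Q)/\delta\big).$$
The derivative $\partial^mg_\omega/\partial x_i^m$ is $\lesssim C\varphi\delta^{-m}$ and has Lipschitz constant $\lesssim C\varphi\delta^{-m-1}$. Hence $g_\omega\in\Sigma_d(\beta,L)$ whenever $C\varphi\delta^{-\beta}$ is small enough.

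*Separation.* Let $f(x)=f_0(\theta'x)$, and choose $y\perp\theta$ of length $\delta/4$. Let $G$ be the union of the open balls of radius $\delta/8$ about the points $x_Q$. Then $G+y$ lies in $[0,1]^d$ and is disjoint from $G$. For $x\in G$ we therefore have
$$g_\omega(x)=(g_\omega-f)(x)-(g_\omega-f)(x+y).$$
Squaring and integrating over $G$ gives $2C^2\varphi^2=\|g_\omega\|_2^2\le2\|g_\omega-f\|_2^2$. So $g_\omega\in\Delta_n(C\varphi)$ whenever $g_\omega\in\Sigma_d(\beta,L)$.

*Second moment.* Let $Z$ be the average over $\omega$ of $d\mathbb P_{g_\omega}/d\mathbb P_0$, and put $v_Q=\sigma^{-2}\sum_jg_Q(X_j)^2$. For independent uniform sign vectors $\omega$ and $\tilde\omega$,
$$\mathbb E_0Z^2=\mathbb E\exp\Big(\sum_Q\omega_Q\tilde\omega_Qv_Q\Big)=\prod_Q\cosh v_Q .$$
The average power of a test over the $g_\omega$ is $\mathbb E_0(\phi_nZ)$, and $0\in\Delta_0$. If the $g_\omega$ lie in $\Sigma_d(\beta,L)$, the Cauchy–Schwarz inequality thus yields
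$$1-R_2(C,\phi_n)\le\Big(R_1(\phi_n)\prod_Q\cosh v_Q\Big)^{1/2}.\tag{6.2}$$

*Part 1.* Take $\delta=1/\lceil1/h\rceil$. Under (A2), $h$ is bounded because $a_1N\le n$. Hence $h\lesssim\delta\le h$, and $g_\omega\in\Sigma_d(\beta,L)$ for small $C$. Each cube contains at most $a_2N$ design points, so by (5.1)
$$\sum_Qv_Q^2\le\Big(\max_Qv_Q\Big)\sum_Qv_Q\lesssim C^4N\varphi^2\rho^2=C^4t .$$
Since $\cosh v\le e^{v^2/2}$, the product in (6.2) is at most $e^{t/2}=e^2\alpha_n^{-1/2}$ for small $C$.

*Part 2.* Take $\delta=1$, so that there is a single cube. As $\varphi\to0$, we have $g_\omega\in\Sigma_d(\beta,L)$ for any fixed $C$ and large $n$. Along a subsequence where $t/n^{d/(2\beta+d)}\to\infty$, we have $D=o(t)$, and so
$$v_Q\lesssim C^2\rho^2=C^2\sqrt{tD}=o(t).$$
Since $\cosh v_Q\le e^{v_Q}$ and $R_1(\phi_n)=O(e^{-t})$, the right side of (6.2) tends to zero along this subsequence. ∎

## 7 Proofs of preliminary results

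### 7.1 Proof of Proposition 5.1

Let $\tilde Z$ be an independent copy of $Z=(Z_j)$. By Markov's inequality, with probability at least $1/2$ both $|\sum\tilde Z_j|\le2B$ and $|\tilde Z|\le2B$. Suppose that this happens and that $\sum Z_j>6\sqrt{t(B^2+V^2)}$. Since $4B+V\le\sqrt{17(B^2+V^2)}$,
$$\sum(Z_j-\tilde Z_j)>\sqrt{2t}\,(4B+V)-2B\ge\sqrt{2t}\,(2B+V)\ge\sqrt{2t}\,|Z-\tilde Z| .$$
The differences $Z_j-\tilde Z_j$ are independent and symmetric. Hoeffding's inequality [10] states that $\mathbb P(\sum\pm a_j>\sqrt{2t}\,|a|)\le e^{-t}$ for independent fair signs. Applied conditionally on the absolute values of the differences, it bounds the probability of the displayed event by $e^{-t}$. The result follows from the independence of $Z$ and $\tilde Z$. ∎

### 7.2 Proof of Proposition 5.2

*Part 1.* A cell is covered by a bounded number of the cubes in (A2), so $\#H\lesssim N$.

Take one half of $Q$, and let $F$ be the closed box with the same center and half its side lengths. By scaling and the equivalence of norms on $\mathcal P$, there is $\kappa=\kappa(d,m)\ge1$ such that
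$$\|p\|_Q+\ell\,\|\nabla p\|_Q\le\kappa\max_F|p|\qquad\text{for all }p\in\mathcal P.$$
Set $\Lambda=9\kappa\sqrt d$, and let $x_0$ maximize $|p|$ on $F$. Since $h\le\ell/\Lambda$, the cube $x_0+[-h,h]^d$ lies inside the chosen half of $Q$, and on it $|p|\ge|p(x_0)|/2\ge\|p\|_Q/(2\kappa)$. This cube contains at least $a_1N$ design points, which proves the claim.

*Part 2.* On a cube of side $s$, let $\mathcal I_i$ be interpolation in the variable $x_i$ at $m+1$ equally spaced nodes. This operator is bounded in the supremum norm and reproduces polynomials of degree $m$ in $x_i$. Taylor's formula thus gives $|w-\mathcal I_iw|\lesssim s^\beta$. The polynomial $p=\mathcal I_1\cdots\mathcal I_dw\in\mathcal P$ then satisfies
$$|w-p|=\Big|\sum_i\mathcal I_1\cdots\mathcal I_{i-1}(w-\mathcal I_iw)\Big|\lesssim s^\beta .$$
With $s=\ell$, this is the first assertion. Combined with part 1, it gives
$$N\|w\|_Q^2\lesssim\sum_{j\in J_Q}w(X_j)^2+N\varphi^2.$$
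Sum over the cells, using $DN\varphi^2=\rho^2$ and $\|w\|_2^2\le\ell^d\sum_Q\|w\|_Q^2$. Finally, $s=1$ gives $\|w\|_\infty\lesssim1+\|p\|_\infty\lesssim1+\|p\|_2\lesssim1+\|w\|_2$. ∎

### 7.3 Proof of Proposition 5.3

We use two standard facts. The Marcinkiewicz–Zygmund inequality [15], combined with Minkowski's, gives
$$\Big\|\sum a_jZ_j\Big\|_{L^q}\le c_q\,|a|\max_j\|Z_j\|_{L^q}\qquad(q\ge2)\tag{7.1}$$
for independent centered $Z_j$. Also, half-spaces cut at most $(n+1)^{d+1}$ subsets out of $n$ points of $\mathbb R^d$ [5, Chapter 13]. A slab is an intersection of two half-spaces, so there are at most $(n+1)^{2d+2}$ distinct spaces $E_A$.

Let $\Pi_Q$ be the orthogonal projection of $\mathbb R^{I_Q}$ onto the evaluation vectors of $\mathcal P$. By part 1 of Proposition 5.2, the least squares fit $\hat p$ to any data $y\in\mathbb R^{I_Q}$ satisfies
$$\sum_{j\in J_Q}\hat p(X_j)^2\lesssim N\|\hat p\|_Q^2\lesssim|\Pi_Qy|^2\le|y|^2.\tag{7.2}$$
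Choose $p\in\mathcal P$ with $\|g-p\|_Q\lesssim\varphi$, and apply (7.2) to the values of $g-p$. This gives $\|b\|_Q\lesssim\varphi$, hence $|b|\lesssim\rho$. Applied to the errors, (7.2) shows that $\xi_Q\lesssim\sqrt N\varphi+|\Pi_Q\varepsilon|$. It also shows that $\eta$ is the image of $(\varepsilon_1,\dots,\varepsilon_n)$ under a matrix of bounded operator norm.

Let $P_A$ be the orthogonal projection onto $E_A$. The ranks of $\Pi_Q$ and $P_A$ are at most $\dim\mathcal P+1$. By (7.1), (A3) and (5.2), the variables
$$|P_A\eta|,\qquad \xi_Q,\qquad \sqrt N\,|s_Q-\mathbb Es_Q|$$
therefore have uniformly bounded moments of every order. In particular, $\mathbb E|\zeta|^2\lesssim\sum_Q\mathbb E\xi_Q^2\lesssim D$.

There are polynomially many of these variables, and $h^{-1/4}$ grows at least like a power of $n$. By Markov's inequality of high order and a union bound, all of them are at most $h^{-1/4}$ with probability tending to one. This proves (5.3). Since $\mathbb Es_Q\lesssim1$, it also gives
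$$s_Q+\frac{\xi_Q^2}N\lesssim1+\frac{h^{-1/2}}{\sqrt N}\le1+\frac1{\sqrt N\varphi}\lesssim\frac1{N\varphi^2}=\frac{\rho^2}t ,$$
where we used $\beta>1/2$, (5.2) and (5.1).

Finally, the variables $\xi_Q^2s_Q$ are independent and have bounded second moments. Their number is of order $D\to\infty$, so Chebyshev's inequality gives the second bound in (5.4). ∎

### 7.4 Proof of Proposition 5.4

Write $f(x)=f_0(\theta'x)$. The range of $\theta'x$ has length at most $\sqrt d$. Its dyadic partition into $2^i$ intervals cuts $[0,1]^d$ into $2^i$ slabs. Replacing $f_0$ on each interval by a Taylor polynomial of degree $m$ gives a function $f_i$ with $\|f-f_i\|_\infty\lesssim2^{-i\beta}$.

If a vector $v$ satisfies $v\mathbf 1_A\in E_A$ for each of these $2^i$ slabs, then (5.3) and the Cauchy–Schwarz inequality give
$$|\langle v,\eta\rangle|\le h^{-1/4}\sum_A|v\mathbf 1_A|\le h^{-1/4}2^{i/2}|v| .$$
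This applies to $v=g-f_i$ and to $v=f_{i-1}-f_i$. Choose $k$ with $2^k\le1/h<2^{k+1}$, and write
$$g-f=(g-f_k)+\sum_{i>k}(f_{i-1}-f_i).$$
Since $\beta>1/2$,
$$|\langle g-f,\eta\rangle|\lesssim h^{-3/4}\big(|g-f|+\rho\big)+h^{-1/4}\sqrt n\sum_{i>k}2^{i(1/2-\beta)}\lesssim h^{-3/4}\big(|g-f|+\rho\big).$$
Since $d\ge3$, we have $h^{-3/4}\le D^{1/4}\le\rho$ by (5.1). ∎

## 8 Conclusion

A split, studentized linear statistic is enough to attain the rate of Tchiekre, Pouet and Yodé. Its level needs only the variance of the errors. Under (A2)–(A4) and $\alpha_n\to0$, it attains the rate for all $d\ge3$ and $\beta>1/2$, and for Gaussian errors the rate is optimal. We have not addressed the upper bound for $d=2$, sharp constants, adaptation to $\beta$, or the computation of the infimum over $\Delta_0$.
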